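# On Bits and Servers: Constant Advice per Request Gives Near-Optimal k-Server Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that serves requests online pays more than a planner who knows them in advance. It can reduce this regret by reading bits from an external source. For the $k$-server problem on general metric spaces, the best known competitive ratio with $b$ bits per request is of order $(\log k)/b$, and it has remained open whether the dependence on $k$ is necessary. We show that it is not. On every metric space, $(2+o(1))\log(1/\epsilon)$ bits per request suffice for ratio $1+\epsilon$. An argument in the style of Fano's inequality shows that $\log(1/\epsilon)-6$ bits per request can be necessary. The upper bound comes from a prior over prices that gives near-optimal decisions enough probability to be named cheaply. It also covers the $k$-taxi problem and determines the order of the advice needed for near-maximum online bipartite matching.

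## 1 Introduction

An online agent commits to each decision before seeing the rest of its input. It therefore suffers regret, the difference between its cost and that of the best plan in hindsight. A source that knows the input can lower this regret by sending a message.

Shufaro, Merlis, Weinberger and Mannor (2025) studied this exchange in bandit problems. They measure information by how far it moves the agent's decisions from a prior, and they relate it to regret through Fano's inequality and volume estimates. We study a similar exchange in competitive analysis.

In the $k$-server problem (Manasse et al., 1990), requests appear in a metric space, and one of $k$ servers must travel to each. Imagine two dispatchers, only one of whom knows the whole sequence. She can dictate an optimal schedule to the other with $\lceil\log k\rceil$ bits per request.

Emek et al. (2011) asked what can be done with $b$ bits per request and obtained the competitive ratio $k^{O(1/b)}$. Böckenhauer et al. (2017) improved this to $O((\log k)/b)$. The best bound we know is $\lceil\lceil\log k\rceil/(b-2)\rceil$, due to Renault and Rosén (2015). With these algorithms, even a constant ratio takes a constant fraction of the bits needed to dictate the schedule. This leaves the following question:

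*Must the number of bits per request needed for small regret grow with the number of servers?*

### 1.1 Contributions

**An upper bound independent of $k$.** The answer is no. Regret at most $\epsilon\cdot\mathrm{OPT}$ is achievable on every metric space with $O(\log(2/\epsilon))$ bits per request (Theorem 4.1 and Corollary 5.1).

**Regret-information trade-off.** Theorem 3.1 gives a lower bound of the same order. Hence, for $b$ above an absolute constant and $k\ge 2^{b+4}$, the optimal ratio on the worst metric space is $1+2^{-\Theta(b)}$.

**Other assignment problems.** The upper bound extends to the $k$-taxi problem. It also closes the gap left by Dürr et al. (2016) for online bipartite matching.

**Table 1.** Bits per request, for small $\epsilon$ and $k\ge1/\epsilon$.

| Task | Previous upper bound | This paper |
|---|---|---|
| $k$-server, constant ratio | $O(\log k)$ | $O(1)$ |
| $k$-server, ratio $1+\epsilon$ | $\lceil\log k\rceil$ | $\Theta(\log(1/\epsilon))$ |
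| Bipartite matching, ratio $1-\epsilon$ | $O(\epsilon^{-5})$ | $\Theta(\log(1/\epsilon))$ |

Section 2 fixes the setting. Sections 3 and 4 give the lower and upper bounds, and Section 5 gives applications. Section 6 discusses earlier work and Section 7 concludes. Proofs are in the appendix.

## 2 Setting and Preliminaries

Fix a metric space $(X,d)$. A *matching instance* of size $n$ is a sequence of $n$ *tokens* and $n$ *requests*, interleaved in any order and each located at a point of $X$. Requests are numbered $1,\dots,n$ in order of arrival.

A *matching* is a bijection $z$ from requests to tokens such that $z_t$ arrives before $t$. Its cost is $\sum_t d(t,z_t)$. We assume that a matching exists and write $\mathrm{OPT}$ for the least cost. The agent must assign each request, on arrival and irrevocably, to an unused token that has already arrived. Its *regret* is its cost minus $\mathrm{OPT}$.

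Any set of pairs $(t,z_t)$ forms a *sub-instance*. It can be identified with $2n$ bits, one per arrival. The restriction of an optimal matching is optimal for the sub-instance.

**Example 2.1 ($k$-server and $k$-taxi).** Place a token at each initial server position. After each request, place a new token at its location. Schedules that move only the serving server, called *lazy*, correspond to injective assignments of requests to earlier tokens. By the triangle inequality, any online or offline schedule can be made lazy at no extra cost. In the $k$-taxi problem a request also has a destination, and only empty travel is charged. There the new token is placed at the destination.

**Example 2.2 (Bipartite matching).** Let $X$ consist of the offline vertices and all sets of them. Put $d(v,S)=1$ when $v\in S$, and let every other nonzero distance be $2$. Offline vertices are tokens. An online vertex is a request located at its neighborhood.

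**Advice.** A source sees the entire input and writes a binary string. In the *tape model* the agent reads it when it likes (Böckenhauer et al., 2009). In the *per-request model*, $b$ bits arrive with each request (Emek et al., 2011). Neither model restricts computation. We use the tape model unless stated otherwise. An agent has *ratio* $\rho$ if its cost is at most $\rho\cdot\mathrm{OPT}$ plus a constant independent of the request sequence.

**Additional notations.** We write $\log$ for the base-2 logarithm, $H$ for entropy and $I$ for mutual information. The set of probability vectors supported on $C$ is $\Delta(C)$, the standard basis vectors are $e_v$, and $\mathbf 1$ is the all-ones vector. All implied constants are absolute.

## 3 Regret Lower Bounds Using Fano's Inequality

An agent with small regret leaves only a short list of possibilities for each step of the input. It must therefore have held information about that input.

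**Theorem 3.1.** *Let $b\ge0$, $q=\lceil2^{b+4}\rceil$ and $k\ge q$. There are a metric space and initial positions for $k$ servers with the following property. For every multiple $n$ of $q$, there is a prior over sequences of $n$ requests, all with $\mathrm{OPT}=n$, such that every agent whose advice and random bits $W$ satisfy $I(\text{input};W)\le bn$ has expected regret at least $2^{-b-6}\,\mathrm{OPT}$.*

The proof is in Appendix B. Thus, for $k\ge1/\epsilon$, ratio $1+\epsilon$ requires $\log(1/\epsilon)-6$ bits per request. The hard instances are the triangular ones of earlier advice lower bounds (Böckenhauer et al., 2017; Dürr et al., 2016).

## 4 Information-Theoretic Regret Upper Bounds

**Theorem 4.1.** *For every metric space and $\epsilon\in(0,1]$, there is a deterministic agent with regret at most $\epsilon\cdot\mathrm{OPT}$ on every matching instance. On instances of size $n$ it reads at most $n\,b(\epsilon)$ bits, where*
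$$b(\epsilon)=2\log(1/\epsilon)+O(\log\log(4/\epsilon)).$$

We construct a prior under which a sample is useful with probability $\epsilon^{O(n)}$. The source then only has to point to a useful sample in a fixed list.

Throughout this section, $1/\theta\ge28$ is an integer, $0<\eta\le\theta^2/4$, and $D=1/\theta+2$.

### 4.1 Classes of Exchangeable Tokens

A *configuration* of size $m$ consists of an arrival order of $m$ tokens and $m$ requests, a matching $z$, and costs $c(t,v)\ge0$ satisfying
$$c(s,u)\le c(s,v)+c(t,v)+c(t,u) \tag{1}$$
for all requests $s,t$ and tokens $u,v$. We write $c_t=c(t,\cdot)$, and $c(z)$ for the cost of $z$.

A token $v$ is *near* $t$ if $c(t,v)\le1$. It is *live at* $t$ if it arrived before $t$ and $v=z_s$ for some $s\ge t$. The *exchange graph* has the tokens as vertices. For each $t$, it joins $z_t$ to every other token that is near $t$ and live at $t$.

A configuration is *regular* if:

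1. $z$ has minimum cost;
2. $c(t,z_t)\le1$ for all $t$;
3. every component of the exchange graph has a spanning tree of maximum degree at most $D$.

We work with a regular configuration until Proposition 4.6.

The agent does not know which tokens are live. It keeps a partition of the arrived tokens into *classes*, and each new token starts as a singleton. Some tokens get crossed out, but they stay in their classes.

At request $t$, the agent considers every class containing a token that is near $t$ and not crossed out. For each, it reads one bit telling whether the class contains a token near $t$ and live at $t$.

- If not, it crosses out all tokens of that class near $t$.
- The classes with a positive answer are merged into one class $C_t$.

The *root* of a class is its earliest token. Denote the classes merged at $t$ by $B_{t,1},\dots,B_{t,r_t}$, in order of arrival of their roots.

**Lemma 4.2.** *This procedure reads at most $3m$ bits, $\sum_t r_t\le2m$, and $z_t\in C_t$ for all $t$. The final classes are the components of the exchange graph. For every edge $\{z_t,z_s\}$ of that graph, in either order, $z_s\in C_t$ and $c(t,z_s)\le3$.*

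### 4.2 A Prior over Prices

A *plan* is a sequence $w$ with $w_t\in\Delta(C_t)$. Its load is $\ell(w)=\sum_t w_t$ and its cost is $c(w)=\sum_t\langle c_t,w_t\rangle$.

A price vector $p\in\mathbb R^m$ defines a plan $x=x(p)$ by water-filling. Put $p^0=p$ and
$$x_t=\arg\min_{y\in\Delta(C_t)}\Big\{\langle c_t+p^{t-1},y\rangle+\frac\eta2\|y\|_2^2\Big\},\qquad p^t=p^{t-1}+\eta x_t. \tag{2}$$

Adding a constant to all prices in a final class does not change $x$. We therefore normalize prices to vanish at the roots of the final classes. Normalized prices form a copy of $\mathbb R^N$, where $N=\sum_t(r_t-1)\le m$. Define the $N$ *gaps* by
$$\mu_{t,j}=\min_{v\in B_{t,j}}\big(c(t,v)+p_v\big),\qquad g_{t,j}=\mu_{t,j}-\mu_{t,j-1}\quad(2\le j\le r_t).$$

**Lemma 4.3.** *The map $p\mapsto g$ is a volume-preserving bijection of $\mathbb R^N$. Given $g$ and the bits of Lemma 4.2, the agent can compute $x_t$ when request $t$ arrives.*

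Our prior makes the gaps independent, each with density $\frac12e^{-|g|}$.

Let $F$ be a union of spanning trees as in condition 3, with its edges oriented arbitrarily. Put
$$Q_\delta=\Big\{\sum_{(u,v)\in F}\lambda_{uv}(e_u-e_v):|\lambda_{uv}|\le\delta\Big\}.$$
These load errors can be produced or cancelled by small local exchanges. Call $p$ *balanced* if $\ell(x(p))-\mathbf1\in Q_\eta$. The agent never needs to know $F$.

**Proposition 4.4.** *Under the prior, $p$ is balanced with probability at least $(\eta^2e^{-15})^m$.*

This is the central estimate. The map from prices to loads is Lipschitz and attains every load error in the interior of $Q_\eta$, so the balanced prices occupy a large volume. Their gaps are bounded on average, so the prior has substantial density there.

### 4.3 From Prior Mass to Bits

Draw *candidates* $a_t\sim x_t$ independently. Call them *good* if some matching $\pi$ has $c(\pi)\le c(z)+11\eta m$ and agrees with the candidates on all but at most $11\theta m$ requests.

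**Proposition 4.5.** *For every balanced $p$, the candidates are good with probability at least $e^{-11m}$.*

We now return to arbitrary matching instances.

**Proposition 4.6.** *Suppose that the agent knows $n,\theta,\eta$ and, by the first request, a number $U>0$ with $\mathrm{OPT}\le U$. Using*
$$n\big(2\log(1/\eta)+\log\log(1/\eta)+O(1)\big)$$
*bits, it can identify a residual sub-instance $\mathcal I'$ of size at most $14\theta n$ and match all other requests and tokens online, so that*
$$\text{cost paid}+\mathrm{OPT}(\mathcal I')\le\mathrm{OPT}+12\eta U/\theta.$$

Theorem 4.1 follows by applying this repeatedly to the residual instance. Appendix C contains the proofs for this section.

## 5 Applications

**Corollary 5.1.** *Consider the $k$-server or $k$-taxi problem on any metric space, with initial positions $o_1,\dots,o_k$. Let $\epsilon\in(0,1]$.*

1. *In the tape model, $n(b(\epsilon)+O(1))+k$ bits suffice for cost at most $(1+\epsilon)\mathrm{OPT}$ on $n$ requests.*
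2. *In the per-request model, $O(\log(2/\epsilon))$ bits per request suffice for cost at most $(1+\epsilon)\mathrm{OPT}+3\sum_i d(o_i,o_1)$.*

**Corollary 5.2.** *In online bipartite matching with at most $n$ vertices on each side, $n(b(\epsilon)+O(1))$ bits suffice to obtain at least $1-\epsilon$ times the maximum number of edges.*

Corollary 5.2 matches the $\Omega(n\log(1/\epsilon))$ lower bound of Dürr et al. (2016). Both corollaries are proved in Appendix D.

## 6 Related Work

**Servers with advice.** Bounds independent of $k$ were known in special spaces. These include the Euclidean plane (Böckenhauer et al., 2017) and Euclidean spaces of fixed dimension (Burjons et al., 2018). Bounds depending on the underlying graph are known for trees (Renault and Rosén, 2015) and bounded treewidth (Gupta et al., 2016). For metrical task systems with $M$ states, the ratio $\Theta((\log M)/b)$ is tight (Emek et al., 2011), so our theorem has no analogue there. Boyar et al. (2017) survey the area.

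**Prices and water-filling.** Rule (2) is a fractional form of balancing (Kalyanasundaram and Pruhs, 2000). Its cost analysis uses approximate complementary slackness, as in auction algorithms (Bertsekas, 1988). Describing an allocation by one weight per offline vertex is also an established idea (Agrawal et al., 2018; Lattanzi et al., 2020). The new ingredients here are the class procedure and the volume argument, which make the number of bits per vertex independent of the instance size.

**Information-theoretic methods.** The view of bits and regret as exchangeable comes from Shufaro et al. (2025), although our proofs use none of their theorems. They use volume ratios for lower bounds, whereas Proposition 4.4 uses one for an upper bound. Mikkelsen (2016) developed general information-theoretic lower bounds for advice. Replacing randomness by a short list of seeds follows Newman (1991) and Böckenhauer et al. (2017).

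## 7 Conclusions and Future Work

The information needed per request for a near-optimal $k$-server schedule is bounded in terms of the accuracy alone. For $k\ge1/\epsilon$, on the worst metric space, it lies between $(1-o(1))\log(1/\epsilon)$ and $(2+o(1))\log(1/\epsilon)$ bits.

**Limitations.** We do not determine the leading constant. The additive constants in the advice are large, so the result says nothing about one or two bits per request. The seed list comes from the probabilistic method, and an efficient implementation remains open.

## A Useful Known Results

Write $\omega(G)$ for the number of components of a graph $G$.

**Theorem A.1 (Win, 1989).** *Let $D\ge3$ be an integer. If $G$ is connected and $\omega(G-S)\le(D-2)|S|+2$ for every vertex set $S$, then $G$ has a spanning tree of maximum degree at most $D$.*

**Theorem A.2 (the Egorychev–Falikman bound, in the form of Gurvits, 2008).** *Every nonnegative $m\times m$ matrix $A$ satisfies*
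$$\operatorname{per}A\ge\frac{m!}{m^m}\inf_{u>0}\frac{\prod_t(Au)_t}{\prod_v u_v}.$$

For a doubly stochastic matrix $y$, the weighted AM–GM inequality gives $(Au)_t\ge\prod_v(A_{tv}u_v/y_{tv})^{y_{tv}}$, omitting terms with $y_{tv}=0$. Hence
$$\ln\operatorname{per}A\ge-m+\sum_{t,v}y_{tv}\ln\frac{A_{tv}}{y_{tv}}. \tag{3}$$

We also use three standard facts.

- If $\Pi$ is the Euclidean projection onto a closed convex set, then $u\mapsto u-\Pi u$ is 1-Lipschitz.
- An $L$-Lipschitz map of Euclidean $\mathbb R^N$ to itself multiplies volume by at most $L^N$.
- A continuous map $f$ of a Euclidean space to itself has a zero if $\langle f(p),p\rangle<0$ on some sphere about the origin. This follows from Brouwer's theorem.

## B Proofs for Section 3

**Proof of Theorem 3.1.** The points are the triples $(i,j,S)$ with integer $i\ge0$, $j\in[q]$ and $S\subseteq[q]$, together with one extra point. Call $i$ the phase and $j$ the index. The distance between $(i,j,S)$ and $(i+1,j',S')$ is $1$ if $j\in S'$. All other nonzero distances are $2$. One server starts at each $(0,j,\emptyset)$, and the rest start at the extra point.

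Draw independent uniform permutations $\pi_1,\dots,\pi_{n/q}$ of $[q]$. The $j$-th request of phase $i$ is $(i,j,S_{i,j})$, where $S_{i,j}=\{\pi_i(j),\dots,\pi_i(q)\}$. The input and $\pi$ determine each other. Every request is a new point, and it can be served at cost $1$ from the previous phase's point of index $\pi_i(j)$. So $\mathrm{OPT}=n$.

Make the agent lazy. An index is *taken* in phase $i$ once a request of that phase has been served at cost $1$ from the previous phase's point with that index. Every service of cost $1$ takes a new index.

Call step $(i,j)$ a *miss* if $\pi_i(j)$ is still not taken just after that request is served. Such an index can never be taken later in the phase. Hence the number $J_i$ of misses equals the regret in phase $i$.

After step $(i,j)$, at most $j$ indices are taken, and at least $j-1-J_i$ of them lie outside $S_{i,j}$. So at most $J_i+1$ lie inside it.

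Condition on $W$, the $n$-bit pattern of misses, and the earlier values of the permutations. These determine $S_{i,j}$ and the taken indices. Thus $\pi_i(j)$ has at most $q$ possible values at a miss, and at most $J_i+1$ otherwise. As in the proof of Fano's inequality,
$$H(\pi\mid W)\le n+\mathbb E\sum_i\big(q\log(J_i+1)+J_i\log q\big)\le n+2q\,\mathbb E[\text{regret}].$$
On the other hand, $H(\pi\mid W)\ge n(\log q-2)-bn\ge2n$. The expected regret is therefore at least $n/(2q)\ge2^{-b-6}n$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.2

A crossed-out token has already been used by $z$, so it is never live again. Hence $C_t$ contains every token that is near $t$ and live at $t$, including $z_t$.

Each negative answer crosses out a new token, so there are at most $m$ of them. The merges lower the number of classes by $\sum_t(r_t-1)\le m$. So there are at most $2m$ positive answers.

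Each class merged at $t$ contains $z_t$ or one of its neighbors. Classes therefore stay inside components.

Conversely, take an edge $\{z_t,z_s\}$ with $t<s$. Then $z_s$ is near $t$ and live at $t$, so both endpoints lie in $C_t$. Classes only grow, so $C_t\subseteq C_s$. Finally, $c(t,z_s)\le1$, and (1) gives $c(s,z_t)\le3$. ∎

### C.2 Proof of Lemma 4.3

For $j\ge2$, let $h_{t,j}$ be the price of the root of $B_{t,j}$ minus the price of the root of $B_{t,j-1}$. Every token that is not a final root occurs exactly once in the first role, and the token in the second role arrived earlier. Thus $p\mapsto h$ is linear and unitriangular.

By induction on $t$, all price differences within the classes present after request $t$ are determined by the $h_{s,j}$ with $s\le t$. Hence $g_{t,j}-h_{t,j}$ is a continuous function of the $h$-coordinates of earlier requests. The agent can evaluate this function at time $t$. So $h\mapsto g$ is a triangular shear. It preserves volume by Fubini's theorem and can be inverted online.

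Finally, $x_t$ depends only on the costs, the price differences and the previous loads within $C_t$. ∎

### C.3 Proof of Proposition 4.4

**Lemma C.1.** *Let $\delta\le\eta/\theta$ and $\tau\in Q_\delta$. Then $\|\tau\|_\infty\le1/2$, and there is a plan $z^\tau$ with*
$$\ell(z^\tau)=\mathbf1+\tau,\qquad c(z^\tau)\le c(z)+3\delta m,\qquad z^\tau_t(z_t)\ge\tfrac12\ \text{ for all }t.$$

*Proof.* We have $\delta D\le2\eta/\theta^2\le1/2$, which bounds $\|\tau\|_\infty$. Start from $z$. For each edge with $\lambda_{uv}>0$, the request matched to $v$ moves mass $\lambda_{uv}$ to $u$. For $\lambda_{uv}<0$, exchange the roles of $u$ and $v$. By Lemma 4.2 these moves are allowed, and each costs at most $3\delta$. Each request moves at most $\delta D$ in total. ∎

For a price vector $p$, put
$$\phi_t=\min_{v\in C_t}\big(c(t,v)+p_v\big),\qquad \sigma_t=c(t,z_t)+p_{z_t}-\phi_t\ge0,\qquad L=\|\ell(x)\|_\infty.$$
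By the optimality condition in (2), $x_t$ is supported on the minimizers of $c_t+p^t$ in $C_t$. Since $p\le p^t\le p+\eta L\mathbf1$, we get $\langle c_t+p,x_t\rangle\le\phi_t+\eta L$. Every plan $w$ satisfies $\langle c_t+p,w_t\rangle\ge\phi_t+w_t(z_t)\sigma_t$. Summing over $t$ gives
$$c(x)+\sum_t w_t(z_t)\sigma_t+\langle p,\ell(x)-\ell(w)\rangle\le c(w)+\eta Lm. \tag{4}$$

If $N=0$, then $x=z$ and there is nothing to prove. Assume $N\ge1$.

**Step 1: every interior load error is attained.** Let $V$ be the space of vectors that sum to zero on each final class. Since $z_t\in C_t$, every plan has $\ell(w)-\mathbf1\in V$. The set $Q_\eta$ is full-dimensional in $V$.

Take $\tau$ such that $Q_\eta$ contains the ball in $V$ of some radius $\rho>0$ about $\tau$. For nonzero $p\in V$, apply (4) with $w=z^{\tau'}$, where $\tau'=\tau-\rho p/\|p\|_2$. Using $c(w)\le2m$ and $L\le m$,
$$\langle p,\ell(x(p))-\mathbf1-\tau\rangle\le2m+\eta m^2-\rho\|p\|_2.$$
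This is negative on a large sphere. The map $p\mapsto\ell(x(p))$ is continuous, so some $p$ has load $\mathbf1+\tau$. Normalizing $p$ leaves the load unchanged.

**Step 2: balanced prices have large volume.** Let $\Pi_t$ be the projection onto $\Delta(C_t)$ and put $u=-(c_t+p^{t-1})/\eta$. Then
$$x_t=\Pi_tu,\qquad p^t=-c_t-\eta(u-\Pi_tu).$$
So $p^{t-1}\mapsto p^t$ is 1-Lipschitz. Consequently $\ell(x(p))=(p^m-p)/\eta$ is $(2/\eta)$-Lipschitz in $p$.

Delete the coordinates of the final roots from both prices and load errors. This gives a $(2/\eta)$-Lipschitz map of $\mathbb R^N$ to itself. In these coordinates $Q_\eta$ has volume $(2\eta)^N$, because the reduced incidence matrix of a forest has determinant $\pm1$. By Step 1, the closed set of balanced prices has volume at least $(2\eta)^N(\eta/2)^N=\eta^{2N}$.

**Step 3: balanced prices have small gaps.** Let $p$ be balanced, with load $\mathbf1+\tau$. Then $L\le2$, and (4) with $w=z^\tau$ gives
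$$c(x)+\frac12\sum_t\sigma_t\le c(z)+5\eta m. \tag{5}$$
In particular, $\sum_t\sigma_t\le4m$.

In each $B_{t,j}$, choose a *witness* that is near $t$ and live at $t$. In the class containing $z_t$, choose $z_t$. Charge $\mu_{t,j}-\phi_t\ge0$ to the witness.

Suppose $v=z_s$ is a witness at times $t_1<\dots<t_a=s$. Its first charge is at most $1+p_v-\phi_{t_1}$. For $i\ge2$, its class just before $t_i$ contains $C_{t_{i-1}}$. Since $v$ is near both requests, (1) gives $c(t_i,u)\le c(t_{i-1},u)+2$ for every token $u$. So its $i$-th charge is at most $\phi_{t_{i-1}}+2-\phi_{t_i}$.

These bounds telescope, and the total charge to $v$ is at most
$$1+p_v-\phi_s+2(a-1)\le\sigma_s+2a-1.$$
Summing over tokens and using $\sum_t r_t\le2m$,
$$\|g\|_1\le2\sum_{t,j}(\mu_{t,j}-\phi_t)\le2(4m+4m-m)=14m.$$

The prior density at the gaps of a balanced price is therefore at least $2^{-N}e^{-14m}$. By Lemma 4.3 and Step 2, the probability of being balanced is at least $(\eta^2/2)^Ne^{-14m}\ge(\eta^2e^{-15})^m$. ∎

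### C.4 Proof of Proposition 4.5

Let $\ell(x)=\mathbf1+\tau$. Put $\tau'=-(1-\theta)\tau/\theta\in Q_{\eta/\theta}$ and $w=z^{\tau'}$. The plan $y=(1-\theta)x+\theta w$ has load $\mathbf1$, so it is doubly stochastic. By (5) and Lemma C.1, $c(y)\le c(z)+8\eta m$.

For the analysis only, draw independent $\chi_t\sim\mathrm{Bernoulli}(\theta)$. Set $\pi_t=a_t$ if $\chi_t=0$, and otherwise draw $\pi_t\sim w_t$ independently. Let $E$ be the event that $\pi$ is a bijection, and define
$$Z=\frac{c(\pi)-c(z)}{\eta}+\frac1\theta\sum_t\chi_t,\qquad A_{tv}=e^{-c(t,v)/\eta}\big((1-\theta)x_t(v)+\theta e^{-1/\theta}w_t(v)\big).$$
Independence gives $\mathbb E[e^{-Z}1_E]=e^{c(z)/\eta}\operatorname{per}A$. By concavity of the logarithm,
$$y_t(v)\ln\frac{A_{tv}}{y_t(v)}\ge-\frac{y_t(v)\,c(t,v)}{\eta}-w_t(v).$$
Inequality (3) now yields $\mathbb E[e^{-Z}1_E]\ge e^{-m-8m-m}=e^{-10m}$.

On $E$, the map $\pi$ is a matching. Since $z$ is optimal, both terms of $Z$ are then nonnegative. Hence
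$$\mathbb P(E,\ Z\le11m)\ge e^{-10m}-e^{-11m}\ge e^{-11m}.$$
On this event the candidates are good. ∎

### C.5 Proof of Proposition 4.6

**Making the instance regular.** Put $\Lambda=U/(\theta n)$ and
$$c(t,v)=\min\big\{n,\ \eta\lceil d(t,v)/(\eta\Lambda)\rceil\big\}.$$
This is a nondecreasing subadditive function of the distance, so (1) holds. Let $z$ minimize $c$. Then $c(z)\le\mathrm{OPT}/\Lambda+\eta n\le2\theta n$. Remove the at most $2\theta n$ pairs with $c(t,z_t)>1$.

Let $G$ be the exchange graph of the remaining pairs. Choose a vertex set $S$ maximizing $\omega(G-S)-(D-2)|S|$. Comparison with the empty set gives $|S|\le n/(D-2)=\theta n$. For a component $G'$ of $G-S$ and a vertex set $S'$ in it, maximality gives
$$\omega(G'-S')\le1+(D-2)|S'|.$$
So Theorem A.1 applies to every component.

Remove also the pairs whose tokens lie in $S$. The exchange graph of what remains is $G-S$. We obtain a regular configuration of size $m$, with $(1-3\theta)n\le m\le n$.

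**Choosing a seed.** A *seed* consists of $n$ gaps drawn from the prior and $n$ uniform numbers for sampling the candidates, used in order. By Propositions 4.4 and 4.5, a seed gives good candidates for any fixed regular configuration of size at most $n$ with probability at least $\beta=(\eta^2e^{-26})^n$.

The number of such configurations with costs in the above range is at most
$$M=n\,4^n\,n!\,(n/\eta+2)^{n^2}.$$
By a union bound, some list of $\lfloor\beta^{-1}\ln M\rfloor+1$ seeds contains a good seed for every one of them. Fix such a list, depending only on $n,\theta,\eta$. An index into it takes $2n\log(1/\eta)+\log\log(1/\eta)+O(n)$ bits.

**The advice.** The source identifies the regular sub-instance, supplies the bits of Lemma 4.2, and names a good seed. By Lemma 4.3, the agent computes the candidates online.

Let $\pi$ witness that they are good, and extend it by $z$ on the removed pairs. The extended matching has $c$-cost at most $\mathrm{OPT}/\Lambda+12\eta n<n$. Thus none of its costs was truncated at $n$, and its true cost is at most $\mathrm{OPT}+12\eta U/\theta$.

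Let $\mathcal I'$ consist of the removed pairs and the pairs $(t,\pi_t)$ with $\pi_t\ne a_t$. It has size at most $14\theta n$ and is identified by another $2n$ bits. The agent assigns every other request to its candidate. ∎

### C.6 Proof of Theorem 4.1

**The greedy bound.** We first extend an argument of Kalyanasundaram and Pruhs (1993) to arriving tokens. Consider the agent that always takes the nearest available token, and let $z$ be optimal.

Starting from request $t$, follow edges of $z$ and earlier greedy edges alternately. This path does not repeat a vertex, and it ends at an unused token that has already arrived. If $G_t$ is the greedy cost after $t$ requests, the triangle inequality gives $G_t-G_{t-1}\le G_{t-1}+\mathrm{OPT}$. Hence $G_n\le2^n\,\mathrm{OPT}$.

**Communicating the scale.** The advice starts with $n$ in unary and one bit telling whether $\mathrm{OPT}=0$. In that case greedy is optimal.

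Otherwise, let $s$ be the first request with $d(s,z_s)>\epsilon\,\mathrm{OPT}/(n2^{n+1})$. Mark the pairs $(t,z_t)$ with $t<s$ and serve this sub-instance greedily. It costs at most $\epsilon\,\mathrm{OPT}/2$.

The other pairs form an instance $\mathcal I_0$ whose first request is $s$. The source names $z_s$ and an integer $\kappa$ such that
$$U=2^\kappa d(s,z_s)\in[2\,\mathrm{OPT},4\,\mathrm{OPT}].$$
Since $1\le\kappa\le O(n+\log(1/\epsilon))$, all of this takes $O(n+\log\log(4/\epsilon))$ bits.

**Iteration.** Set
$$1/\theta=\lceil\log(1/\epsilon)\rceil+28,\qquad \eta_j=2^{-j}\epsilon\theta/200.$$
Then $\eta_j\le\theta^2/4$. Apply Proposition 4.6 to $\mathcal I_j$ with parameters $\theta,\eta_j,U$, and call the residual $\mathcal I_{j+1}$. The errors sum to at most
$$\sum_{j\ge0}12\eta_jU/\theta\le0.48\,\epsilon\,\mathrm{OPT}.$$
By induction $\mathrm{OPT}(\mathcal I_j)\le U$, so each application is valid.

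The sizes satisfy $n_j\le(14\theta)^jn\le2^{-j}n$, so the iteration ends. The levels run side by side online and assign disjoint sets of tokens. Including the greedy part, the total cost is at most $(1+\epsilon)\mathrm{OPT}$.

**Counting bits.** Pad each field of the advice for level $j$ to a length determined by $n_j$ and $\eta_j$. The marks at level $j$ determine $n_{j+1}$, so the agent can parse the tape at the outset. We have
$$\sum_j n_j\le(1+28\theta)n,\qquad \sum_j jn_j=O(n),\qquad \theta\log(1/\epsilon)\le1.$$
Also $\log(1/\eta_j)=\log(1/\epsilon)+j+O(\log\log(4/\epsilon))$. Summing the bounds of Proposition 4.6 gives $n\,b(\epsilon)$. ∎

## D Proofs for Section 5

**Proof of Corollary 5.1.** For part 1, send $n$ and use $n+k$ bits to mark the tokens consumed by an optimal lazy schedule. These tokens and the requests form a matching instance with the same optimum. Apply Theorem 4.1.

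For part 2, first move all servers to $o_1$, at cost $\alpha=\sum_i d(o_i,o_1)$. Fix an optimal lazy schedule from there, using the initial tokens in a fixed order. It costs at most $\mathrm{OPT}+\alpha$.

Divide the requests into blocks $2^i\le t<2^{i+1}$. The requests of a block and the tokens that the schedule assigns to them form a matching instance. It is identified by $O(2^i)$ bits: its size, the number of initial tokens it uses, and one mark for each token created by a request up to the end of the block.

By Theorem 4.1, block $i\ge1$ needs $O(2^i\log(2/\epsilon))$ bits. Deliver them with the $2^{i-1}$ requests of the preceding block. Block $0$ needs no advice. Different blocks use disjoint tokens, so the result is a valid schedule. Its cost is at most $\alpha+(1+\epsilon)(\mathrm{OPT}+\alpha)$. ∎

**Proof of Corollary 5.2.** Mark the vertices of a maximum matching, of size $\nu$. In the metric of Example 2.2 they form an instance with $\mathrm{OPT}=\nu$. The agent of Theorem 4.1 uses at most $\epsilon\nu$ pairs at distance $2$. Leaving those requests unmatched gives at least $(1-\epsilon)\nu$ edges of the graph. ∎
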